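# Optimal Sample Size for Concave Penalized Estimation of Sparse Gaussian Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed number $p$ of variables, Aragam and Zhou (2015) proved that the concave penalized Gaussian likelihood has a consistent local optimum near each DAG representing the distribution, and that a sparsest DAG scores best among these. We prove a finite-sample theorem for the global optimum in which $p$ may grow. Let $\Delta$ be the Kullback–Leibler separation, per edge, between the true distribution and the incorrect DAGs that are at least as sparse as the sparsest correct one. Suppose that the covariance is well conditioned and that each connected component has at most $q$ nodes and $O(q)$ edges. Then $n\gtrsim(q+\log p)/\Delta$ observations suffice for every global optimum to equal the maximum likelihood estimator on a sparsest DAG. We assume neither faithfulness nor a lower bound on the edge weights across orderings. A matching minimax bound shows that no estimator needs fewer observations. In particular, order $p$ observations can be necessary even for faithful networks with bounded degree, strong edges and constant separation. For components with $m\gg q$ edges and small $\Delta$, the optimal sample size is $\sqrt{mq}/\Delta$ up to logarithmic factors.

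**Keywords:** Bayesian networks, concave penalization, directed acyclic graphs, global optimality, minimax sample complexity

## 1. Introduction

A Gaussian distribution on $p$ variables has a Bayesian network representation for each of the $p!$ orderings of its variables. Observational data cannot distinguish these representations, so it is natural to look for one with the fewest edges. How many observations does this take, and does penalized likelihood make full use of them?

The main theorem of Aragam and Zhou (2015, Section 4.3) treats fixed $p$. It provides a root-$n$ consistent local optimum with the correct support for each ordering, and shows that a sparsest one has the best score in this collection. It leaves open whether some other point scores better, and what happens as $p$ grows. Its condition on the height of the penalty also requires the tuning parameter of the minimax concave penalty (MCP), at fixed concavity, to be much larger than $n^{-1/4}$.

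We give a theory for the same score that:

- covers every global optimum;
- is nonasymptotic, and allows $p\gg n$ when the components are small;
- needs no faithfulness and no signal condition across all orderings;
- admits tuning parameters of order $n^{-1/2}$ when $p$ is fixed;
- gives squared estimation error of order $(p+s)/n$ for $s$ edges, with no logarithm;
- attains the minimax sample size for sparse networks.

There are two main ingredients. The upper bound rests on a count: a representation is determined by its out-degrees, so only $e^{O(p)}$ representations have $O(p)$ edges, and this persists for graphs that are nearly correct. The lower bound rests on a distribution whose sparsest DAGs form an error-correcting code.

Sections 2 and 3 set up the model and the estimator. Section 4 states the results and discusses their assumptions. All proofs are in the Appendix.

### 1.1 Related work

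For the $\ell_0$ penalty, van de Geer and Bühlmann (2013) bound the squared error by a multiple of $(p+s)\log p/n$ and show that the number of selected edges has the right order. They assume a beta-min condition for all orderings and do not obtain exact recovery. Xu et al. (2024) recover the Markov equivalence class after thresholding. They assume faithfulness, $n\gtrsim p$, and a beta-min condition for all orderings compatible with a superstructure.

For concave penalties, Aragam, Amini and Zhou (2015, 2019) analyze penalized least squares with $p\gg n$, under sparsity and signal conditions across orderings. Their global optimum targets a minimum-trace DAG, which need not be sparsest. Deng et al. (2024) show that global optima of the penalized likelihood are asymptotically sparsest for fixed $p$, and Asiaee et al. (2026) give an asymptotic theory with hidden confounding.

The closest finite-sample result is Theorem 2 of Deng, Lee and Aragam (2026), which covers generalized linear DAGs. Let $\beta$ be the smallest nonzero edge weight over all representations. In the Gaussian case their theorem selects a sparsest ordering when $n\gtrsim p^4\log^3(np)/\beta^2$. For well-conditioned Gaussian models, ours gives the exact graph when $n\gtrsim p^{3/2}\sqrt{\log p}/\beta^2$, and when $n\gtrsim p/\beta^2$ for sparse networks. It also replaces $\beta^2$ by $\Delta$, which can be exponentially larger.

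### 1.2 Review of sample size bounds

*Upper bounds.* Logarithmic dependence on $p$ is attainable under strong faithfulness (Kalisch and Bühlmann, 2007) or equal error variances (Gao, Tai and Aragam, 2022). We make neither assumption.

*Lower bounds.* At bounded degree and fixed signal strength, the bounds of Ghoshal and Honorio (2017), Gao, Tai and Aragam (2022), and Gao, Wang and Aragam (2025) are logarithmic in $p$. Ours is linear. It borrows from the NP-hardness proof of Chickering, Heckerman and Meek (2004) the idea of coupling confounded pairs of nodes through acyclicity.

## 2. Preliminaries

### 2.1 Background and notation

The rows of $X\in\mathbb R^{n\times p}$, $p\ge2$, are i.i.d. $\mathcal N(0,\Sigma)$. Put $\Theta=\Sigma^{-1}$, $\widehat\Sigma=X^TX/n$ and $Z=\widehat\Sigma-\Sigma$. Throughout, the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$ for some $\kappa>1$. The letters $c,C$ denote positive constants that depend only on $\kappa$ and may change between occurrences. We write $\|\cdot\|$ for the Euclidean and operator norms, and identify a DAG $G$ with its set of $|G|$ edges.

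A network with weights $B$ and diagonal matrix of error variances $\Omega$ is encoded by $U=(I-B)\Omega^{-1/2}$, the matrix $R-\Phi$ of Aragam and Zhou (2015). Its precision matrix is $UU^T$. We call $U$ a *DAG matrix*: it has positive diagonal and acyclic off-diagonal support. With $u_j$ denoting its $j$th column, the normalized negative log-likelihood is

$$L(U)=\sum_j\ell_j(u_j),\qquad \ell_j(u)=-\log u(j)+\tfrac12u^T\widehat\Sigma u .$$

Let $K(U)=\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,(UU^T)^{-1})\big)$. Let $K(G)$ be its minimum over DAG matrices whose edges lie in $G$.

### 2.2 Permutations and equivalence

An ordering $\pi$ *sorts* a DAG if parents precede children. By the Cholesky decomposition, exactly one DAG matrix $U^\pi$ sorted by $\pi$ satisfies $U^\pi(U^\pi)^T=\Theta$. Denote its graph by $G_\pi$. If $E$ is the set of nodes after $j$, then for $i\notin E$,

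$$u^\pi_{ij}=\frac{\Theta^E_{ij}}{(\Theta^E_{jj})^{1/2}},\qquad \Theta^E_{ij}=\Theta_{ij}-\Theta_{iE}\Theta_{EE}^{-1}\Theta_{Ej},\qquad (\Sigma u_j^\pi)(i)=\frac{1(i=j)}{u^\pi_{jj}}. \tag{1}$$

The singular values and diagonal entries of $U^\pi$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$. The value $L_0=L(U^\pi)$ does not depend on $\pi$.

Suppose $\pi$ sorts $U$, and put $D=U-U^\pi$ and $\psi(x)=x-\log(1+x)\ge0$. The last identity in (1) gives

$$K(U)=\sum_j\psi(d_{jj}/u^\pi_{jj})+\tfrac12\operatorname{tr}(D^T\Sigma D). \tag{2}$$

Consequently, whenever $\pi$ sorts $G$,

$$\frac1{2\kappa}\sum_{(i,j)\in G_\pi\setminus G}(u^\pi_{ij})^2\ \le\ K(G)\ \le\ \frac\kappa2\sum_{(i,j)\in G_\pi\setminus G}(u^\pi_{ij})^2. \tag{3}$$

Let $s=\min_\pi|G_\pi|$. A DAG is *sparsest* if it equals some $G_\pi$ and has $s$ edges. Under faithfulness the sparsest DAGs form the true Markov equivalence class (Raskutti and Uhler, 2018). In general they may form several classes.

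## 3. The Penalized Likelihood Framework

### 3.1 Choice of penalty function

We allow any lower semicontinuous penalty with $\operatorname{pen}(0)=0$ and

$$\lambda\min(t,\delta)\le\operatorname{pen}(t)\le\tau:=\lambda\delta\quad(t\ge0),\qquad 0<\lambda\le\delta\le1. \tag{4}$$

A similar condition appears in Aragam, Amini and Zhou (2015). It covers the $\ell_0$, capped $\ell_1$, SCAD and MCP penalties. For example, the MCP with tuning parameter $\lambda_0$ and concavity $\gamma\ge1/2$ has $\lambda=\lambda_0/2$ and $\delta=\gamma\lambda_0$.

### 3.2 The estimator

We minimize

$$Q(U)=L(U)+\sum_{i\ne j}\operatorname{pen}(|u_{ij}|)$$

over DAG matrices of in-degree at most $d=\lfloor\lambda^{-2}\rfloor$. Some restriction is needed when $p>n$, because $Q$ is then unbounded below. When $p\le n/C_0$, with $C_0$ as in the theorems below, all results also hold with no restriction. This is exactly the estimator of Aragam and Zhou (2015).

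Write $\widehat U^\pi$ for the unpenalized maximum likelihood estimator on $G_\pi$.

### 3.3 The role of sparsity

Call the connected components of the support of $\Theta$ *blocks*. Each $U^\pi$ is block diagonal, so a sparsest DAG is a union of sparsest DAGs on the blocks. Choose integers $2\le q\le p$ and $q\le m\le q^2$ such that every block has at most $q$ nodes and a sparsest DAG with at most $m$ edges. The choice $q=p$, $m=\max(p,s)$ is always available.

For an error probability $\alpha\in(0,1/2]$, define

$$h=q\log(em/q)+\log(p/\alpha),\qquad r=h+\sqrt{mh}.$$

If $m=O(q)$, then $r\asymp q+\log(p/\alpha)$.

## 4. Nonasymptotic Theory

### 4.1 Nonidentifiability and separation

Let $\Delta>0$ be any number such that

$$K(G)\ge\Delta\,(s+1-|G|)\quad\text{for every DAG $G$ that is not sparsest.} \tag{5}$$

This constrains only graphs with at most $s$ edges. By (3), such a number exists for every $\Sigma$. Divergence from incorrect graphs was used to measure difficulty by Zuk, Margel and Domany (2006). The normalization per edge resembles that of Shen, Pan and Zhu (2012) in regression.

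Define the *level* of a DAG by $k(G)=|G|-s+2K(G)/\Delta$. Sparsest DAGs have level zero. By (5), all others satisfy $k(G)\ge1+K(G)/\Delta$.

**Lemma 1.**

(a) *At most $\binom{p+t}{p}$ distinct graphs $G_\pi$ have $t$ or fewer edges.*

(b) *For each integer $k\ge1$, at most $\binom{p+s}{p}p^{Ck}$ DAGs have level at most $k$.*

When $s=O(p)$, the close competitors of a sparsest DAG therefore number $e^{O(p)}$. A count of all graphs with $p$ edges, or of all orderings, gives an exponent of order $p\log p$.

### 4.2 Existence of local minimizers

Call $\pi$ *regular* if every nonzero off-diagonal entry of $U^\pi$ has magnitude at least $4\sqrt\kappa\,\delta$. Let $(B^\pi,\Omega^\pi)$ and $(\widehat B^\pi,\widehat\Omega^\pi,\widehat\Theta^\pi)$ be the parameters corresponding to $U^\pi$ and $\widehat U^\pi$.

**Theorem 2.** *There is a constant $C_0=C_0(\kappa)$ with the following property. If $\lambda\ge C_0\sqrt{r/n}$, then with probability at least $1-\alpha$, simultaneously for all regular $\pi$, the matrix $\widehat U^\pi$ is a strict local minimizer of $Q$ and*

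1. $\|\widehat B^\pi-B^\pi\|_F^2+\|\widehat\Omega^\pi-\Omega^\pi\|_F^2\le C\{p+|G_\pi|+\log(1/\alpha)\}/n$,
2. $\operatorname{supp}(\widehat B^\pi)=G_\pi$,
3. $\|\widehat\Theta^\pi-\Theta\|_F^2\le C\{p+|G_\pi|+\log(1/\alpha)\}/n$.

### 4.3 The main result

**Theorem 3.** *There is a constant $C_0=C_0(\kappa)$ with the following property. Suppose that (4) and (5) hold and*

$$C_0\sqrt{r/n}\ \le\ \lambda\ \le\ \delta\ \le\ \sqrt\Delta/C_0. \tag{6}$$

*Then every $\pi$ for which $G_\pi$ is sparsest is regular. With probability at least $1-\alpha$, the conclusions of Theorem 2 hold, $Q$ attains its minimum, and every global minimizer equals $\widehat U^\pi$ for some $\pi$ with $G_\pi$ sparsest.*

Thus $n\gtrsim r/\Delta$ suffices, with a choice $\lambda\asymp\delta\asymp\sqrt{r/n}$ that does not depend on $\Delta$.

For fixed $\Sigma$, take the MCP with fixed $\gamma$, $\lambda_0\to0$ and $\sqrt n\lambda_0\to\infty$. All orderings are then eventually regular. We recover the conclusions of Aragam and Zhou (2015), now with global optimality and without their requirement that $\sqrt n\,\tau\to\infty$.

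### 4.4 Optimality of the sample size

**Theorem 4.** *There is $c_0=c_0(\kappa)>0$ with the following property. Let $p\ge5$, $2\le q\le p$, $q\le m\le q^2$ and $0<\Delta\le c_0(q/m)^2$. If*

$$n\le c_0\,\frac{\sqrt{mq}+\log p}{\Delta},$$

*then for every estimator there is a $\Sigma$, with eigenvalues in $[1/\kappa,\kappa]$, block bounds $(q,m)$ and separation (5), for which the estimate fails to be sparsest with probability at least $1/2$.*

*Suppose further that $m=q\ge1/c_0$ and $n\le c_0q/\Delta$. Then $\Sigma$ can be chosen faithful to a unique sparsest DAG, with degrees at most $1/c_0$ and weights of magnitude at least $c_0$, so that with probability at least $1/2$ the estimate gets at least $c_0q$ adjacencies wrong.*

For $m=O(q)$, Theorems 3 and 4 identify the minimax sample size:

$$n\asymp\frac{q+\log p}{\Delta}.$$

For all other $m$, the two bounds agree within a factor $C\sqrt{\log p}$ in the stated range of $\Delta$.

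### 4.5 Discussion of the assumptions

The next result compares (5) with the signal conditions used in earlier work.

**Proposition 5.** *Suppose that all nonzero off-diagonal entries of all $U^\pi$ have magnitude at least $\beta\in(0,1]$. Then (5) holds with $\Delta=\beta^2/(4\kappa)$, and every block has at most $\exp\{C\log^2(2/\beta)\}$ nodes.*

A constant lower bound across orderings therefore forces the blocks to have bounded size. In that case Theorem 3 needs only $n\gtrsim\log p$.

Condition (5) is much weaker. Consider a stationary AR(1) chain with a fixed nonzero coefficient. By (1), in every ordering the weights joining consecutive nodes are bounded away from zero. So is the weight joining the two neighbours of a node that comes after both. Hence (3) gives a constant $\Delta$. In contrast, the argument in Section A.6 shows that $\beta$ is exponentially small in $p$.

For a connected network, Theorem 3 requires $n\gtrsim p$. By Theorem 4 with $q=m=p$, no method can avoid this in general. Guarantees for connected networks with $p\gg n$ need an assumption beyond sparsity, conditioning, faithfulness, edge strength and separation.

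## 5. Conclusion

The global optimum of the concave penalized likelihood recovers a sparsest Gaussian Bayesian network, and for sparse networks it does so at the minimax sample size. For dense networks a logarithmic gap remains, and the lower bound covers only $\Delta\lesssim(q/m)^2$. Our results concern penalties that are eventually flat. They do not assert that coordinate descent, or any other efficient algorithm, reaches the global optimum.

## Appendix

### A.1 Probabilistic preliminaries

In Sections A.1–A.4, put $\varepsilon=\sqrt{r/n}\le\lambda/C_0$. The constants $C$ do not depend on $C_0$, which is chosen last. We use two standard facts.

- The singular values of an $n\times a$ standard Gaussian matrix lie within $\sqrt a+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).
- Each of the events $\chi^2_a>a+2\sqrt{ay}+2y$ and $\chi^2_a<a-2\sqrt{ay}$ has probability at most $e^{-y}$ (Laurent and Massart, 2000, Lemma 1).

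Apply the first fact, after whitening, to each union of at most two blocks and to each set of $\min(p,2d+1)$ columns. There are at most $p^2$ sets of the first kind and $p^{3/\lambda^2}$ of the second. Moreover, $q+\log(p/\alpha)\le n\varepsilon^2$ and $\lambda^{-2}\log(p/\alpha)\le n/C_0^2$. We obtain an event $\mathcal A$ of probability at least $1-\alpha/3$ on which

$$\|Z_{SS}\|\le C\varepsilon\quad\text{for every union $S$ of at most two blocks}, \tag{7}$$

$$v^T\widehat\Sigma v\ge\|v\|^2/(2\kappa)\quad\text{for every $v$ with at most $2d+1$ nonzero entries}. \tag{8}$$

If $p\le n/C_0$, applying the fact to all $p$ columns gives (8) for every $v$. This is the only change needed to drop the in-degree restriction.

**Lemma 6.** *Fix $\pi$, $y>0$ and an $a$-dimensional linear space $\mathcal L$ of block diagonal matrices. On $\mathcal A$, outside an event of probability $e^{-y}$,*

$$|\operatorname{tr}(D^TZU^\pi)|\le C\sqrt{(a+y)/n}\,\|D\|_F\quad\text{for all }D\in\mathcal L.$$

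*Proof.* Fix $D$ with $\|D\|_F=1$, and let $M$ be the symmetric part of $U^\pi D^T$. The matrix $\Sigma^{1/2}M\Sigma^{1/2}$ has orthonormal eigenvectors $f_i$, each supported in one block. Its eigenvalues satisfy $\sum_i\mu_i^2\le\kappa^3$. Then

$$\operatorname{tr}(D^TZU^\pi)=\sum_i\mu_i\xi_i,\qquad \xi_i=f_i^T\Sigma^{-1/2}Z\Sigma^{-1/2}f_i .$$

The $\xi_i$ are independent copies of $\chi_n^2/n-1$, and $|\xi_i|\le1$ on $\mathcal A$ by (7).

For every real $t$,

$$\mathbb E\big[e^{t\xi_i}1(|\xi_i|\le1)\big]\le e^{4t^2/n}.$$

For $|t|\le n/4$ this follows from the chi-squared moment generating function. For $|t|>n/4$ it follows from $|t|\le4t^2/n$. Chernoff's bound now gives

$$P\Big(\mathcal A,\ \sum_i\mu_i\xi_i>z\Big)\le e^{-nz^2/(16\kappa^3)}.$$

Finish with a union bound over a $1/2$-net of the unit sphere of $\mathcal L$ with at most $5^a$ points. ∎

### A.2 Proof of Lemma 1

It is classical that an acyclic orientation of a given graph is determined by its out-degrees. We adapt that argument to an unknown skeleton.

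Give each DAG $G$ a *canonical sort* $\pi_G$, built from last to first by repeatedly removing the sink with the smallest label.

For (a), let $G$ be one of the graphs $G_\pi$. Uniqueness of the Cholesky factor gives $G=G_{\pi_G}$. We reconstruct $G$ from its out-degrees. Suppose that the nodes removed so far, and their parents, are known. Subtracting these edges gives the out-degrees in the remaining graph, and hence the next sink $j$. By (1), column $j$ of $U^{\pi_G}$ depends only on $j$ and the removed set. Its support gives the parents of $j$, so the reconstruction continues. There are $\binom{p+t}{p}$ sequences of $p$ nonnegative integers with sum at most $t$, which proves (a).

For (b), let $k(G)\le k$. Both $|G|-s$ and $K(G)/\Delta$ are at most $k$. Put $\pi=\pi_G$ and

$$T=\{(i,j)\in G_\pi:(u_{ij}^\pi)^2>\Delta/\kappa\}.$$

The lower bound in (3) gives $|T\setminus G|\le2\kappa^2k$. The two bounds in (3) together give

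$$K(G\cap T)\le\kappa^2K(G)+\tfrac12\Delta|G\setminus T|.$$

Every DAG $G'$ satisfies $|G'|-s+K(G')/\Delta\ge0$. Taking $G'=G\cap T$ yields

$$0\le|G|-s+\kappa^2K(G)/\Delta-\tfrac12|G\setminus T|.$$

Hence the symmetric difference $G\triangle T$ has at most $6\kappa^2k$ elements.

The reconstruction in (a) now recovers $G$ from its out-degrees and $G\triangle T$. At each step, (1) gives the parents of $j$ in $T$, and $G\triangle T$ corrects them. There are at most $\binom{p+s+k}{p}\le\binom{p+s}{p}(p+1)^k$ out-degree sequences and at most $p^{12\kappa^2k}$ symmetric differences. ∎

### A.3 Proof of Theorem 2

Work on $\mathcal A$ and fix a regular $\pi$. Every row and column of $U^\pi$ has squared norm at most $\kappa$. Each therefore has at most $d$ nonzero off-diagonal entries.

*Step 1: Minimization for a fixed ordering.* We show that $\widehat U^\pi$ is the unique minimizer of $Q$ among feasible matrices sorted by $\pi$. This is an oracle argument of the kind used for concave regression by Zhang and Zhang (2012).

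The problem separates over columns. Fix $j$, let $S$ be its parent set in $G_\pi$, and write $u^\circ=u_j^\pi$ and $\hat u=\hat u_j^\pi$. By (8), feasible columns $u$ and $u+x$ satisfy

$$\ell_j(u+x)\ge\ell_j(u)+\nabla\ell_j(u)^Tx+\|x\|^2/(4\kappa). \tag{9}$$

By (1), $\nabla\ell_j(u^\circ)$ agrees with $Zu^\circ$ on $j$ and its predecessors. Since $\ell_j(\hat u)\le\ell_j(u^\circ)$,

$$\|\hat u-u^\circ\|\le4\kappa\|(Zu^\circ)_{S\cup\{j\}}\|\le C\varepsilon\le\delta/2. \tag{10}$$

In particular $|\hat u(i)|>\delta$ for $i\in S$, which proves conclusion 2. For a predecessor $i\notin S$, equations (1), (7) and (10) give

$$|\nabla\ell_j(\hat u)(i)|=|(\Sigma(\hat u-u^\circ))(i)+(Z\hat u)(i)|\le C\varepsilon.$$

The gradient at $\hat u$ vanishes on $S\cup\{j\}$. By (9), moving from $\hat u$ to a feasible $u=\hat u+x$ increases the objective by at least

$$\frac{x(j)^2}{4\kappa}+\sum_{i\in S}\Big[\frac{x(i)^2}{4\kappa}+\operatorname{pen}(|u(i)|)-\tau\Big]+\sum_{i\notin S\cup\{j\}}\Big[\frac{x(i)^2}{4\kappa}+\operatorname{pen}(|x(i)|)-C\varepsilon|x(i)|\Big].$$

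In the first sum the penalty equals $\tau$ unless $|u(i)|<\delta$. In that case $|x(i)|>2\sqrt\kappa\,\delta$, so the quadratic term exceeds $\delta^2\ge\tau$. For the second sum, considering $t\le\delta$ and $t>\delta$ separately gives

$$\frac{t^2}{4\kappa}+\operatorname{pen}(t)\ge\frac{\lambda t}{4\kappa}>C\varepsilon t\qquad(t>0). \tag{11}$$

The increase is therefore positive unless $x=0$.

Any DAG matrix close enough to $\widehat U^\pi$ contains all edges of $G_\pi$. An ordering $\pi'$ that sorts it thus has $U^{\pi'}=U^\pi$. Applying the above to $\pi'$ shows that $\widehat U^\pi$ is a strict local minimizer.

*Step 2: Rates.* Let $t=|G_\pi|$. Apply Lemma 6 to the matrices supported on $G_\pi$ and the diagonal, with

$$y=(p+2t+1)\log2+\log(3/\alpha).$$

By Lemma 1(a), at most $2^{p+t}$ distinct factors $U^\pi$ have $t$ edges. The total exceptional probability is thus at most $\alpha/3$. Summing the square of the first inequality in (10) over columns gives

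$$\|D\|_F^2\le C\{p+t+\log(1/\alpha)\}/n,\qquad D=\widehat U^\pi-U^\pi.$$

We have $B_{ij}=-u_{ij}/u_{jj}$ for $i\ne j$ and $\Omega_{jj}=u_{jj}^{-2}$. By (10), the columns involved are bounded and their diagonal entries are bounded away from zero. These maps are Lipschitz on such columns, so conclusion 1 follows.

Each row of $D$ has at most $d+1$ nonzero entries. By Cauchy–Schwarz and (10),

$$\|D\|^2\le(d+1)\max_j\|d_j\|^2\le C\varepsilon^2/\lambda^2\le1.$$

Hence $\|\widehat\Theta^\pi-\Theta\|_F\le(2\sqrt\kappa+1)\|D\|_F$, which proves conclusion 3. The total failure probability is at most $2\alpha/3$. ∎

### A.4 Proof of Theorem 3

Work on the event of Section A.3.

*Step 1: Sparsest DAGs are regular.* Delete one edge $(i,j)$ from a sparsest $G_\pi$. By (3) and (5), $2\Delta\le\kappa(u_{ij}^\pi)^2/2$. Regularity follows from (6) when $C_0\ge2\kappa$. In particular, sparsest DAGs have in-degree at most $d$.

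*Step 2: Reduction to one block.* By (8), $\ell_j(u)\ge-\log u(j)+\|u\|^2/(4\kappa)$ for feasible $u$. The sublevel sets of $Q$ are therefore compact, and a global minimizer exists. Let $U$ be any global minimizer. Replacing $u_j$ by the unit vector $e_j$ preserves feasibility. Hence $\ell_j(u_j)\le\widehat\Sigma_{jj}/2\le C$, and so $\|u_j\|\le C$.

Write $u_j=v+x$, where $v$ is supported in the block of $j$ and $x$ outside it. Since $x^T\Sigma v=0$, (7) and (8) give

$$\ell_j(u_j)-\ell_j(v)\ge-C\varepsilon\|x\|_1+\|x\|^2/(4\kappa).$$

By (11), optimality forces $x=0$. Thus $U$ is block diagonal and minimizes the objective separately on each block.

Condition (5) passes to each block, because a DAG on that block can be extended by sparsest DAGs on the others. In Steps 3–5, all matrices and the quantities $s,K,k,L_0$ refer to a single block. Note that $s\le m$ and $s\le qd\le n$.

*Step 3: Uniform control of the noise.* Let $G$ be a DAG on the block, with parent sets $S_j$ and canonical sort $\pi$. Let $P_j$ be the orthogonal projection onto the span of the columns of $X$ indexed by $S_j$. Let $\Pi_j$ be the linear map that changes a vector $f$ only on $S_j$, so as to make $(\Sigma\Pi_jf)_{S_j}=0$. This is an orthogonal projection for the inner product defined by $\Sigma$, so $\|\Pi_j\|\le\kappa$.

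If $\Pi_jf=f$, then (7) gives

$$\|P_jXf\|^2/n=(Zf)_{S_j}^T\widehat\Sigma_{S_jS_j}^{-1}(Zf)_{S_j}\le C\varepsilon^2\|f\|^2. \tag{12}$$

Let $\mathcal L_G$ be spanned by $U^\pi$ and the matrices $(\Pi_je_j)e_j^T$. Its dimension is at most $q+1$. Also put

$$\chi_G=\sum_j\|P_jXu_j^\pi\|^2.$$

Given the columns of $X$ preceding $j$, the vector $Xu_j^\pi$ is standard Gaussian, while $P_j$ and the earlier summands are fixed. Hence $\chi_G\sim\chi^2_{|G|}$, whether or not $G$ is correct.

By Lemma 1(b), at most $e^{Ckh}$ DAGs on the block have level at most $k$. Apply Lemma 6 and the chi-squared bound to each non-sparsest $G$, with $y$ a large multiple of $k(G)h$. Use $|G|\le s+k(G)$, and sum over graphs, integer levels and blocks. Outside a further event of probability $\alpha/4$, every such $G$ satisfies

$$|\operatorname{tr}(D^TZU^\pi)|\le C\varepsilon\sqrt{k(G)}\,\|D\|_F\quad(D\in\mathcal L_G),\qquad \chi_G\le s+Ck(G)r. \tag{13}$$

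Fix one sparsest DAG $G^*$ on each block. Outside an event of probability $\alpha/12$, each has $\chi_{G^*}\ge s-Cr$. Keep the true diagonal of its factor, and fit the entries on $G^*$ by least squares. This gives a feasible matrix with loss $L_0-\chi_{G^*}/(2n)$. Therefore

$$Q(U)\le L_0-\frac{s}{2n}+\tau s+C\varepsilon^2. \tag{14}$$

*Step 4: A lower bound for the loss.* Let $G$ consist of the edges with $|u_{ij}|>\delta$. Suppose that $G$ is not sparsest, and put $k=k(G)\ge1$. Let $w_j$ contain the remaining off-diagonal entries of $u_j$, and put $w=\sum_j\|w_j\|_1$. The total penalty is at least $\tau|G|+\lambda w$.

Define DAG matrices $\widetilde U$ and $V$ by

$$v_j=u_{jj}\Pi_je_j,\qquad \tilde u_j=\Pi_ju_j=v_j+\Pi_jw_j.$$

Set $\Psi=K(\widetilde U)+\lambda w$ and $D=V-U^\pi\in\mathcal L_G$, where $\pi=\pi_G$.

The matrices $V$ and $\widetilde U$ have the same diagonal. Applying (2) with an ordering that sorts $U$ gives

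$$K(V)\le2K(\widetilde U)+\sum_jw_j^T\Sigma w_j\le2K(\widetilde U)+\kappa\delta w.$$

Since $K(G)\le K(V)$ and $\|D\|_F^2\le2\kappa K(V)$,

$$K(G)+\|D\|_F^2\le C(\delta/\lambda)\Psi. \tag{15}$$

The difference $u_j-\tilde u_j$ is supported on $S_j$. Hence

$$u_j^T\widehat\Sigma u_j\ge\|(I-P_j)X\tilde u_j\|^2/n=\tilde u_j^T\Sigma\tilde u_j+\tilde u_j^TZ\tilde u_j-\|P_jX\tilde u_j\|^2/n.$$

The columns are bounded. By (7) and (12), replacing $\tilde u_j$ by $v_j$ in the last two terms changes them by at most $C\varepsilon\|w_j\|_1$. Summing over $j$,

$$L(U)-L_0\ge K(\widetilde U)+\tfrac12\operatorname{tr}\{Z(VV^T-\Theta)\}-\frac1{2n}\sum_j\|P_jXv_j\|^2-C\varepsilon w. \tag{16}$$

The trace equals $2\operatorname{tr}(D^TZU^\pi)+\operatorname{tr}(D^TZD)$. By (7) and (13), its magnitude is at most $C\varepsilon(\sqrt k\|D\|_F+\|D\|_F^2)$.

By (1), $\Pi_jd_j=d_j$, so (12) applies to the columns of $D$. Using (13) and $s,r\le n$,

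$$\frac1n\sum_j\|P_jXv_j\|^2\le\Big(\sqrt{\chi_G/n}+C\varepsilon\|D\|_F\Big)^2\le\frac sn+C\big(\varepsilon^2k+\varepsilon\sqrt k\|D\|_F+\varepsilon^2\|D\|_F^2\big).$$

*Step 5: Comparison.* Insert these bounds into (16), add the penalty, and compare with (14). The terms $s/(2n)$ cancel, leaving

$$\Psi+\tau(|G|-s)\le C\big(\varepsilon w+\varepsilon\sqrt k\|D\|_F+\varepsilon\|D\|_F^2+\varepsilon^2k\big).$$

By (15), the left side satisfies

$$\Psi+\tau k-2\tau K(G)/\Delta\ge\Psi+\tau k-C(\delta^2/\Delta)\Psi.$$

By (15) and $\lambda\le\delta\le1$, the right side is at most

$$C\frac\varepsilon\lambda\big(\Psi+\sqrt{\tau k\Psi}+\tau k\big)\le C\frac\varepsilon\lambda(\Psi+\tau k).$$

Condition (6) now gives $\Psi+\tau k\le(C/C_0)(\Psi+\tau k)$. Since $\tau k>0$, this is impossible for large $C_0$.

Thus $G$ is sparsest on every block. Any ordering $\pi$ that sorts the full matrix $U$ also sorts the union of these graphs, so that union is $G_\pi$. This ordering is regular by Step 1, and Section A.3 gives $U=\widehat U^\pi$. The failure probabilities sum to at most $\alpha$. ∎

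### A.5 Proof of Theorem 4

We use Fano's inequality in the following form. If $a$ laws each have divergence at most $b$ from a common law, then every test among them has average error at least $1-(b+\log2)/\log a$.

*Step 1: The term $\log p$.* Take unit variances and give one unknown pair the correlation $(1-e^{-4\Delta})^{1/2}$. Here $s=1$, and every incorrect graph with at most one edge has $K(G)=2\Delta$. Thus (5) holds, as does the eigenvalue bound when $c_0$ is small. The $\binom p2$ sample laws have divergence $2n\Delta$ from the law with identity covariance. Fano's inequality gives error at least $1/2$ when $n\le c\log p/\Delta$.

This settles the case of bounded $q$ and the case $\sqrt{mq}\le\log p$. It remains to treat large $q$ with $n\le2c_0\sqrt{mq}/\Delta$.

*Step 2: A code.* For all large $N$, there is a binary linear code of length $N$ with at least $2^{cN}$ words and minimum distance at least $cN$, defined by parity checks on boundedly many bits. Each bit occurs in at least one check and in boundedly many. All these constants are absolute. This is due to Gallager (1963); other lengths are reached by padding with bits constrained to be zero.

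Form the conflict graph $\Gamma$, as in Feige et al. (1996). A vertex is a check together with a satisfying assignment of its bits. Two vertices are adjacent when they disagree on a bit. Then $\Gamma$ has bounded degree and $N_\Gamma\asymp N$ vertices.

Its maximum independent sets contain one vertex per check and correspond to the codewords. Call their common size $N_0$. Two distinct ones satisfy $|I\setminus J|\ge cN$.

*Step 3: The network.* Let $t$ be the maximum degree of $\Gamma$ plus three. Following Karp's (1972) reduction from vertex cover to feedback arc set, build a mixed graph, called the *core*.

- For each vertex $g$, create a pair $a_g\leftrightarrow b_g$.
- For each ordered adjacent pair $(f,g)$, create a path $b_f\to z_{fg}\to a_g$.
- Add private sources, each with one child, until every $z_{fg}$ has 3 parents, every $a_g$ has $t$, and every $b_g$ has $t+1$.

Every cycle of the core skeleton has length at least six. Indeed, it alternates between $a$-nodes and $b$-nodes along at least four links, at least half of which are subdivided.

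Put $\nu=\min(\lfloor m/q\rfloor,N_\Gamma)$. Add $N_\Gamma$ *shared* sources, joined to the nodes $a_g$ by a $\nu$-regular bipartite graph. Add another $N_\Gamma$, joined in the same way to the nodes $b_g$.

Let $A$ be the adjacency matrix of the directed edges, with weight $1$ in the core and $1/\nu$ on edges from shared sources. Let $M$ be the symmetric adjacency matrix of the bidirected edges. Both have bounded row and column sums.

For a maximum independent set $I$, define $G_I$ as follows. Call $a_g$ the *first* node of its pair if $g\in I$, and call $b_g$ the first node otherwise. Keep all directed edges. Add edges to the second node from the first node and from each of its parents. This graph is acyclic, because it is sorted by

$$\text{sources},\quad (b_g)_{g\notin I},\quad (z_{gf})_{g\notin I},\quad (a_g)_{g\in I},\quad (b_g)_{g\in I},\quad (z_{gf})_{g\in I},\quad (a_g)_{g\notin I}.$$

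It has at most $C_1N$ nodes and $C_1N\nu$ edges, for an absolute constant $C_1$. Take $N=\lfloor q/C_1\rfloor$, and add isolated nodes to reach $p$. The block bounds $(q,m)$ then hold, and $\nu\asymp m/q$.

Let $S$ have an entry $\pm1$ at $(y,b_g)$ whenever $g\in I$ and $y$ is a shared parent of $a_g$. Its other entries are zero. For a small constant $\eta$ and $0\le\zeta\le\eta^3/\nu$, define a Gaussian vector $x$ by

$$x=(\eta A+\zeta S)^Tx+e,\qquad e\sim\mathcal N\big(0,(\mathrm{Id}-\eta M)^{-1}\big). \tag{17}$$

In each pair, $e_{\rm second}=\eta e_{\rm first}+\xi$, where $\xi$ is an independent standard normal. Substituting the equation of the first node shows that $G_I$ represents (17). At $\zeta=0$ we obtain a law $P_0$ that depends on neither $I$ nor $S$. For small $\eta$, all covariance eigenvalues lie in $(1/\kappa,\kappa)$.

*Step 4: Edges present in each ordering.* A *collider* is a path $i,v,j$ of the mixed graph with two arrowheads at $v$. An ordering *breaks* it unless $v$ comes after both endpoints.

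Mark all colliders in the core. For each shared parent $y$ of a node $v$, also mark the colliders $y,v,j$ in which $j$ is the partner of $v$ or a private source of $v$.

The endpoints of a marked collider are nonadjacent and have exactly one common neighbour. For the added colliders this is immediate from the construction. For core colliders it follows from the bound on cycle lengths, since at most one endpoint is an $a$-node or a $b$-node.

Let $T(\pi)$ consist of the skeleton edges and the endpoint pairs of broken marked colliders, all directed by $\pi$. We claim that

$$|u^\pi_{ij}|\ge\eta^2/(2\nu)\qquad\text{for all }(i,j)\in T(\pi). \tag{18}$$

Put $\Lambda=A+A^T+M$ and $\Lambda'=AA^T+AM+MA^T$. Let $\theta_i=1/\nu$ for shared sources and $\theta_i=1$ otherwise. The precision matrix of (17) is

$$\Theta=\mathrm{Id}-\eta\Lambda+\eta^2\Lambda'+\eta^3\Lambda''.$$

Each of $\Lambda,\Lambda',\Lambda''$ is symmetric, has bounded absolute row sums, and has entries $O(\theta_i)$ in row $i$.

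For any $E$ not containing $i$ or $j$, we therefore have $\Theta_{iE}=-\eta\Lambda_{iE}+O(\eta^2\theta_i)$ in the maximum norm. A Neumann series gives $\Theta_{EE}^{-1}\Theta_{Ej}=-\eta\Lambda_{Ej}+O(\eta^2)$ in the $\ell_1$ norm. By symmetry, for $i\ne j$ and $\theta=\min(\theta_i,\theta_j)$,

$$\Theta^E_{ij}=-\eta\Lambda_{ij}+\eta^2\Big[\Lambda'_{ij}-\sum_{v\in E}\Lambda_{iv}\Lambda_{vj}\Big]+O(\eta^3\theta),\qquad\Theta_{jj}^E=1+O(\eta).$$

For a skeleton edge, $\Lambda_{ij}=\theta$ and the bracket is $O(\theta)$. For a broken marked collider, $\Lambda_{ij}=0$ and the only common neighbour lies outside $E$, so the bracket equals $\theta$. Equation (1) gives (18) for small $\eta$, which we now fix.

*Step 5: Counting these edges.* The *unit* $g$ consists of $a_g$, $b_g$ and the nodes $z_{fg}$. Call it *respected* if $\pi$ agrees with every directed core edge whose head lies in the unit.

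Suppose a node has $l$ core neighbours with arrowheads at it. If one of them comes later than the node, $l-1$ colliders break. If at least two do, at least $2l-3$ break. A respected unit therefore has $t$ broken core colliders if $a_g$ precedes $b_g$, and $t+1$ otherwise.

In any other unit, both the bidirected edge and some directed edge supply a late neighbour. They do so at the same node or at different nodes, so at least $\min(2t-1,t+2)=t+2$ core colliders break.

Let $I(\pi)$ be the set of respected units in which $a_g$ precedes $b_g$. It is independent in $\Gamma$, since adjacent members $f,g$ would give

$$a_g\prec b_g\prec z_{gf}\prec a_f\prec b_f\prec z_{fg}\prec a_g.$$

Each unit also has at least $\nu$ broken marked colliders involving shared sources, centred at the earlier node of its pair. If a shared source comes after one of its children, a further collider, with a private source, breaks.

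Let $N_1$ be the number of skeleton edges. We have shown that

$$|T(\pi)|\ge N_1+(t+1+\nu)N_\Gamma-N_0=|G_I|.$$

Equality requires that $\pi$ agree with all directed edges and that $J=I(\pi)$ be a maximum independent set. In that case $T(\pi)=G_J$. Since $T(\pi)\subseteq G_\pi$ by (18), it follows that $s=|G_I|$.

*Step 6: Separation.* Let $G\ne G_I$ have at most $s$ edges, and let $\pi$ sort it. If $T(\pi)\not\subseteq G$, then $|T(\pi)\setminus G|\ge\max(1,s-|G|)$. By (3) and (18),

$$K(G)\ge\frac{\eta^4}{16\kappa\nu^2}(s+1-|G|)\ge2\Delta(s+1-|G|)$$

for small $c_0$.

Otherwise $G=G_J$ for some $J\ne I$. Take $g\in I\setminus J$ and a shared parent $y$ of $a_g$. In $G_J$, the parents of $b_g$ are sources other than $y$. Every law represented by $G_J$ thus makes $y$ and $b_g$ uncorrelated. Under (17) their covariance is $\pm\zeta$.

For any covariance $\Sigma'$, let $\mu_i$ be the eigenvalues of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$. Then

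$$\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\Sigma')\big)=\tfrac12\sum_i(\mu_i^{-1}-1+\log\mu_i)\ge c\min(1,\|\Sigma'-\Sigma\|_F^2).$$

Hence $K(G_J)\ge c\min(1,\zeta^2\nu N)$. Choose $\zeta^2=C\Delta/(\nu N)$ so that this is at least $2\Delta$. Since $\nu\le CN$, the requirement $\zeta\le\eta^3/\nu$ holds for small $c_0$.

Thus $G_I$ is the unique sparsest DAG, and (5) holds with $2\Delta$ in place of $\Delta$.

*Step 7: Information.* Let $\bar P_I$ be the law of $n$ observations, averaged over independent uniform signs in $S$. We bound its divergence by the second-moment method (see Ingster and Suslina, 2003).

Use as coordinates the independent noise variables of $P_0$ in its representation by $G_I$. Let $Y_g$ be the $n\times\nu$ data matrix of the shared parents of $a_g$. The perturbation only shifts the standard Gaussian noise vector of $b_g$, for $g\in I$. The shift is $\zeta Y_g\sigma$, where $\sigma$ is a uniform sign vector.

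Given the sources, these shifts are independent over $g$. Let $\sigma'$ be an independent copy of $\sigma$. The divergence contributed by $g$ is at most the logarithm of the second moment of the likelihood ratio, which is

$$\log\mathbb E_{\sigma,\sigma'}\exp(\zeta^2\sigma^TY_g^TY_g\sigma')\le\tfrac12\zeta^4\nu\|Y_g\|^4.$$

Here we averaged over $\sigma'$ using $\cosh x\le e^{x^2/2}$. Since $\mathbb E\|Y_g\|^4\le C(n+\nu)^2$,

$$\mathrm{KL}(\bar P_I\,\|\,P_0^{\otimes n})\le CN\nu\zeta^4(n+\nu)^2\le\frac{C\Delta^2(n+\nu)^2}{N\nu}\le Cc_0^2N.$$

There are at least $2^{cN}$ sets $I$. For small $c_0$ and large $N$, Fano's inequality gives error at least $2/3$ in identifying $I$.

The skeletons of distinct graphs $G_I$ differ in at least $c\nu N$ pairs. An estimate within less than half that distance of the truth would identify $I$. For some $(I,S)$, the estimate therefore gets at least $cm$ adjacencies wrong with probability at least $2/3$.

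Finally, the unfaithful parameters of a linear Gaussian DAG have Lebesgue measure zero (Spirtes, Glymour and Scheines, 2000, Theorem 3.2). The sample law and each $K(G)$ are continuous in the parameters. An arbitrarily small change within $G_I$ thus makes the distribution faithful while preserving (5), the eigenvalue bounds and error probability at least $1/2$. When $m=q$ we have $\nu=1$, so the degrees are bounded and the weights are bounded away from zero. ∎

### A.6 Proof of Proposition 5

Let $G$ have at most $s$ edges and not be sparsest, and let $\pi$ sort it. Then

$$|G_\pi\setminus G|\ge\max(1,s-|G|)\ge(s+1-|G|)/2,$$

so (3) proves the first claim.

Placing a node last in (1) shows that its degree in the support of $\Theta$ is at most $\kappa/\beta^2$. Now take a shortest path of length $l\ge2$ from $i$ to $j$. Place its interior $E$ last, immediately after $j$.

The matrix $\Theta_{EE}$ is tridiagonal with nonzero entries next to the diagonal, so the corner entry of its inverse is nonzero. By (1), $u_{ij}^\pi$ is a bounded nonzero multiple of this entry. As in Demko, Moss and Smith (1984), the entry decays exponentially in $l$. In the expansion

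$$\Theta_{EE}^{-1}=\kappa^{-1}\sum_{a\ge0}(\mathrm{Id}-\Theta_{EE}/\kappa)^a,$$

only terms with $a\ge l-2$ reach the corner. Thus $\beta\le|u^\pi_{ij}|\le C(1-\kappa^{-2})^{l-2}$, and $l\le C\log(2/\beta)$. The bounds on degree and diameter give the second claim. ∎
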